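\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sol}{\mathbf{S}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\PPA}{\textbf{PPA}}
\newcommand{\graph}{{\rm Graph}\,}

\begin{document}

\title{The Exact Worst Case of the Proximal Point Algorithm\\ under R-Continuity for m-Accretive Operators on $\ell^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Proximal Point Algorithm (\PPA) with constant step $\gamma$ for m-accretive operators on the real space $\ell^\infty$ whose inverse is R-continuous at zero. For every right-continuous modulus, a scalar recursion gives the largest possible distance from the $n$-th iterate to the solution set. One operator attains this distance for all $n$. For the global modulus $\rho(t)=Lt$ we obtain the exact linear rate for every $\gamma$. It equals the factor $2L/\gamma$ of Le and Th\'era when $\gamma\ge4L$, and it is the worst rate over all Banach spaces when $\gamma\ge L$. As $\gamma/L\to0$ it is $1-(\pi^2/16+o(1))\gamma^2/L^2$, which is faster than the worst case in Hilbert spaces.
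\end{abstract}

{\bf Keywords.} R-continuity, Proximal Point Algorithm, m-accretive operator, worst-case analysis, convergence rate

{\bf AMS Subject Classification.} 47H06, 47H09, 47J25, 49J53

\section{Introduction}

All spaces in this paper are real. In a Banach space $\X$ we write $\ball(x,r)$ for a closed ball, $\ball$ for $\ball(0,1)$, and $\dist(x,C)=\inf_{y\in C}\|x-y\|$. For a nonempty set $\Gamma$, the space $\ell^\infty(\Gamma)$ consists of the bounded functions on $\Gamma$ with the supremum norm. Special cases are $\ell^\infty=\ell^\infty(\N)$ and $\R^d$ with the maximum norm. We put $t_+=\max\{t,0\}$.

Let $\A:\X\rightrightarrows\X$ be m-accretive, which in a Hilbert space means maximally monotone. Assume that the inclusion $0\in\A(x)$ has a nonempty solution set $\Sol:=\A^{-1}(0)$. The Proximal Point Algorithm (\PPA) with step $\gamma>0$ is
\begin{equation}\label{ppa}
x_0\in\X,\qquad x_n=(\Id+\gamma\A)^{-1}(x_{n-1}),\quad n\ge1 .
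\end{equation}
We are interested in its speed when $\A^{-1}$ is \textit{R-continuous at zero} with a modulus $\rho$, that is,
\begin{equation}\label{rcont}
\A^{-1}(u)\subset\Sol+\rho(\|u\|)\ball .
\end{equation}
This notion is due to Le \cite{Le}. Le and Th\'era \cite{LT} extended it to Banach spaces and applied it to \PPA{} in Hilbert spaces; see \cite{LMT} for later developments. Their linear rates \cite[Theorems 11 and 14(c)]{LT} come from the two inequalities
\begin{equation}\label{lt}
\dist(x_n,\Sol)\le\rho\Big(\frac{\|x_{n-1}-x_n\|}{\gamma}\Big)\le\rho\Big(\frac{2\,\dist(x_{n-1},\Sol)}{\gamma}\Big).
\end{equation}
For $\rho(t)=Lt$ these give the factor $\kappa:=2L/\gamma$, and hence linear convergence if $\gamma>2L$. Neither inequality uses an inner product, so (\ref{lt}) holds in every Banach space. We ask how far it can be improved.

In Hilbert spaces the answer for $\rho(t)=Lt$ is classical. The factor $(1+\gamma^2/L^2)^{-1/2}$ is valid for all $\gamma$ \cite{Rockafellar,Luque}, and a plane rotation attains it. Leventhal \cite{Leventhal} gave a local version under metric subregularity, and optimal factors for relaxed iterations were found in \cite{TY,GY}. In Banach spaces the study of (\ref{ppa}) goes back to Bruck and Reich \cite{BR}, and rates under uniform accretivity at zero are given in \cite{KP}.

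The work closest to ours in method concerns averaged nonexpansive iterations, with no assumption such as (\ref{rcont}). Baillon and Bruck \cite{BB} and Cominetti, Soto and Vaisman \cite{CSV} bounded the distances between iterates recursively. Bravo and Cominetti \cite{BC} showed that suitable recursive bounds form a metric and are attained in $\ell^\infty$; see also \cite{BCL}. We borrow their plan: prove that the bounds form a metric, realize this metric as an orbit, and extend the operator.

Under R-continuity the last step is the main difficulty. The extension must satisfy (\ref{rcont}) at every point of its graph, and this is not always possible. We identify the obstruction as an additional family of inequalities for the orbit (Proposition \ref{box}), and we show that the bounds obtained from them are attained. Our results are the following.

\begin{itemize}
\item Fix a right-continuous modulus $\rho$, a step $\gamma$ and a bound on $\dist(x_0,\Sol)$. A scalar recursion bounds $\dist(x_n,\Sol)$ and $\|x_m-x_n\|$ for every m-accretive operator on $\ell^\infty(\Gamma)$ satisfying (\ref{rcont}) (Theorem \ref{upper}). A single such operator on $\ell^\infty$ attains all these bounds (Theorem \ref{lower}).

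\item If $\rho$ is $(\gamma/4)$-Lipschitz, this operator gives equality throughout (\ref{lt}) at every step (Corollary \ref{equal}).

\item If (\ref{rcont}) holds globally with $\rho(t)=Lt$, the worst linear rate $q$ on $\ell^\infty$ is the root of an explicit equation (Theorem \ref{linear}). In particular,
\[
q=\frac{2L}{\gamma}\ \text{ if }\gamma\ge4L,\qquad
q=\sqrt{\frac L\gamma}\ \text{ if }\frac{16L}9\le\gamma\le4L,\qquad
1-q\sim\frac{\pi^2\gamma^2}{16L^2}\ \text{ as }\frac\gamma L\to0 .
\]
For $\gamma\ge L$, and so on the whole range $\gamma>2L$ of \cite{LT}, it is also the worst rate over all Banach spaces.
\end{itemize}

Section \ref{s2} collects the definitions and two classical facts. Section \ref{s3} introduces the recursion, and Section \ref{s4} proves that it is exact. Linear moduli are treated in Section \ref{s5}, and Section \ref{s6} states what remains open.

\section{Mathematical preliminaries}\label{s2}

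\begin{definition}
A \textit{modulus} is a nondecreasing right-continuous function $\rho:[0,\infty)\to[0,\infty]$ with $\rho(0)=0$. The inverse of $\A:\X\rightrightarrows\X$ is \textit{R-continuous at zero with modulus $\rho$} if $\Sol\neq\emptyset$ and (\ref{rcont}) holds whenever $\rho(\|u\|)<\infty$.
\end{definition}

In \cite{Le,LT} the inclusion is required for $\|u\|\le\sigma$, with a modulus function that need not be right-continuous. To pass to our convention, replace that function by its right limit on $[0,\sigma)$ and by $+\infty$ on $[\sigma,\infty)$. The modulus $\rho(t)=Lt$, $t\ge0$, corresponds to global R-Lipschitz continuity at zero.

\begin{definition}
The operator $\A$ is \textit{accretive} if $\|x-x'\|\le\|x-x'+t(u-u')\|$ for all $t>0$ and all $(x,u),(x',u')\in\graph\A$. It is \textit{m-accretive} if, moreover, $\Id+t\A$ is onto for all $t>0$.
\end{definition}

The resolvents $\J_{t\A}:=(\Id+t\A)^{-1}$ of an m-accretive operator are single-valued and nonexpansive, and they fix every point of $\Sol$. If $T:\X\to\X$ is nonexpansive, every positive multiple of $\Id-T$ is accretive. The next inequality is standard in nonlinear semigroup theory \cite{Kobayashi}.

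\begin{lemma}\label{kob}
If $\A$ is accretive, $(x,u),(x',u')\in\graph\A$ and $\gamma,t>0$, then
\[
(\gamma+t)\|x-x'\|\le t\|x+\gamma u-x'\|+\gamma\|x'+tu'-x\| .
\]
\end{lemma}
\begin{proof}
Use accretivity with parameter $\gamma t/(\gamma+t)$, together with the identity
\[
(\gamma+t)(x-x')+\gamma t(u-u')=t(x+\gamma u-x')-\gamma(x'+tu'-x).\qedhere
\]
\end{proof}

For the sequence (\ref{ppa}), the distance $\|x_n-p\|$ is nonincreasing for every $p\in\Sol$. This fact and Lemma \ref{kob} give
\begin{equation}\label{basic}
\begin{aligned}
\|x_m-x_n\|&\le2\,\dist(x_m,\Sol),&&0\le m<n,\\
\|x_m-x_n\|&\le\tfrac12\big(\|x_{m-1}-x_n\|+\|x_m-x_{n-1}\|\big),&&1\le m<n.
\end{aligned}
\end{equation}
We also need a form of the hyperconvexity of $\ell^\infty(\Gamma)$ \cite{AP}.

\begin{lemma}\label{balls}
Let $\ball(c_i,R_i)$ be finitely many balls in $\ell^\infty(\Gamma)$ with $\|c_i-c_j\|\le R_i+R_j$ for all $i,j$. Then their intersection $Q$ is nonempty, and there is a nonexpansive map $\Pi:\ell^\infty(\Gamma)\to Q$ such that
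\[
\|v-\Pi v\|=\max_i\big(\|v-c_i\|-R_i\big)_+\quad\text{for all }v .
\]
\end{lemma}
\begin{proof}
The functions $f=\max_i(c_i-R_i)$ and $g=\min_i(c_i+R_i)$ satisfy $f\le g$, and $Q=\{v:f\le v\le g\}$. The map $\Pi v=\min\{\max\{v,f\},g\}$ is nonexpansive, and $|v-\Pi v|=\max_i(|v-c_i|-R_i)_+$ pointwise.
\end{proof}

\section{Properties of the Worst-Case Recursion}\label{s3}

Fix a modulus $\rho$, a step $\gamma>0$ and a number $r_0>0$. The numbers $r_n$ and $a_{m,n}$ defined below will turn out to be the worst values of $\dist(x_n,\Sol)$ and $\|x_m-x_n\|$.

\begin{definition}\label{rec}
Put $a_{m,n}=0$ for $m\ge n\ge0$. For $n=1,2,\dots$ in turn, first set
\begin{equation}\label{reca}
a_{0,n}=2r_0,\qquad a_{m,n}=\min\Big\{2r_m,\ \frac{a_{m-1,n}+a_{m,n-1}}2\Big\}\quad(1\le m<n).
\end{equation}
Next let $E_n$ be the set of pairs $(\delta,s)\in[0,\infty)^2$ for which there is an index $k\in\{1,\dots,n\}$ with
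\begin{equation}\label{adm}
a_{n-i,n}\le2\delta+is\quad(0\le i<k),\qquad 2r_{n-k}\le2\delta+ks .
\end{equation}
Finally set
\begin{equation}\label{recr}
r_n=\inf\{\delta+\rho(s/\gamma):(\delta,s)\in E_n\}.
\end{equation}
\end{definition}

For given $k$ and $s$, the least $\delta$ is read off from (\ref{adm}). Thus (\ref{recr}) amounts to $n$ minimizations in one variable. Since $a_{m,n}\le2r_m$ for all $m,n$, the first inequality in (\ref{adm}) holds for $i=k$ as well.

\begin{lemma}\label{mono}
The sequence $(r_n)$ is nonincreasing. The number $a_{m,n}$ is nondecreasing in $n$ and nonincreasing in $m$, and
\begin{equation}\label{shift}
a_{m,n}\le a_{m-1,n-1}\quad(1\le m\le n).
\end{equation}
\end{lemma}
\begin{proof}
We have $(r_{n-1},0)\in E_n$ with $k=1$, so $r_n\le r_{n-1}$.

The inequality $a_{m,n-1}\le a_{m,n}$ is clear if $m=0$ or $m\ge n-1$. In the other cases both sides are minima as in (\ref{reca}), and it follows by induction on $m+n$.

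Likewise, (\ref{shift}) is clear if $m=n$, and $a_{1,n}\le2r_1\le2r_0=a_{0,n-1}$ for $n\ge2$. For $2\le m<n$ it follows from (\ref{reca}) and $r_m\le r_{m-1}$ by induction on $m+n$. Finally, $a_{m,n}\le a_{m-1,n-1}\le a_{m-1,n}$ for $1\le m\le n$.
\end{proof}

Put $s_{m,n}=a_{m-1,n}-a_{m,n}\ge0$ for $1\le m\le n$. Call a pair $(m,n)$ \textit{free} if $m<n$ and $a_{m,n}<2r_m$. For a free pair we have $m\ge1$, and $a_{m,n}$ equals the average in (\ref{reca}). Together with (\ref{shift}), this yields
\begin{equation}\label{free}
s_{m,n}=a_{m,n}-a_{m,n-1}\le\min\{s_{m+1,n},\,s_{m,n-1}\}\quad\text{if $(m,n)$ is free.}
\end{equation}

\begin{lemma}\label{tangent}
For $1\le m\le n$ we have $r_m\le\frac12a_{m,n}+\rho(s_{m,n}/\gamma)$. Moreover, $r_n\to0$.
\end{lemma}
\begin{proof}
Let $k\ge1$ be the least integer such that $(m-k,n)$ is not free. Then $k\le m$ and $a_{m-k,n}=2r_{m-k}$. By (\ref{free}), $s_{m-i,n}\le s_{m,n}$ for $0\le i<k$. Hence
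\[
a_{m-i,m}\le a_{m-i,n}\le a_{m,n}+is_{m,n}\quad(0\le i\le k).
\]
So $(\frac12a_{m,n},s_{m,n})\in E_m$, which proves the first claim. For $m=n$ it reads $r_n\le\rho(a_{n-1,n}/\gamma)$.

By (\ref{shift}), the limits $\beta_i=\lim_na_{n-i,n}$ exist. We have $\beta_0=0$, and (\ref{reca}) gives $2\beta_i\le\beta_{i+1}+\beta_{i-1}$. Thus $i\beta_1\le\beta_i\le2r_0$ for all $i$. It follows that $\beta_1=0$, and so $r_n\to0$.
\end{proof}

\begin{proposition}\label{metric}
For all $m,l,n\ge0$:

a) $2r_m\le a_{m,n}+2r_n$;

b) $a_{m,n}\le a_{m,l}+a_{l,n}$.
\end{proposition}
\begin{proof}
a) We fix $m$ and use induction on $n$. The claim is clear unless $(m,n)$ is free. In that case $(m,j)$ is free for $m<j\le n$, and (\ref{free}) gives $a_{m,j}-a_{m,j-1}=s_{m,j}\ge s_{m,n}$. Therefore
\begin{equation}\label{row}
a_{m,n-i}\le a_{m,n}-is_{m,n}\quad(0\le i\le n-m).
\end{equation}
Let $(\delta,s)\in E_n$, with index $k$. It suffices to show that $r_m\le\frac12a_{m,n}+\delta+\rho(s/\gamma)$. If $s\ge s_{m,n}$, this follows from Lemma \ref{tangent}. So assume that $s<s_{m,n}$.

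If $k\le n-m$, the induction hypothesis, (\ref{row}) and (\ref{adm}) give
\[
2r_m\le a_{m,n-k}+2r_{n-k}\le(a_{m,n}-ks)+(2\delta+ks)=a_{m,n}+2\delta .
\]
If $k>n-m$, put $k'=k-(n-m)\in\{1,\dots,m\}$. By (\ref{row}) we have $(n-m)s\le a_{m,n}$. Hence (\ref{adm}) gives
\[
a_{m-i,m}\le a_{m-i,n}\le2\delta+a_{m,n}+is\quad(0\le i<k'),\qquad 2r_{m-k'}\le2\delta+a_{m,n}+k's .
\]
Thus $(\delta+\frac12a_{m,n},s)\in E_m$, and the required bound follows from (\ref{recr}).

b) We use induction on $m+l+n$. By Lemma \ref{mono} we may assume that $m<l<n$. If $(m,l)$ is not free, then $a_{m,n}\le2r_m=a_{m,l}$. If $(l,n)$ is not free, then by a),
\[
a_{m,n}\le2r_m\le a_{m,l}+2r_l=a_{m,l}+a_{l,n}.
\]
If both pairs are free, the induction hypothesis and (\ref{shift}) give
\[
2(a_{m,l}+a_{l,n})=(a_{m-1,l}+a_{l,n-1})+(a_{m,l-1}+a_{l-1,n})\ge a_{m-1,n-1}+a_{m,n}\ge2a_{m,n}.\qedhere
\]
\end{proof}

\section{Exact Worst Case of \PPA{} under R-Continuity}\label{s4}

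We begin with the upper bound. The idea is to find a point close to $x_n$ at which $\A$ has a small value, and to apply (\ref{rcont}) at that point.

\begin{proposition}\label{box}
Let $\A$ be m-accretive on $\ell^\infty(\Gamma)$, let $\A^{-1}$ be R-continuous at zero with modulus $\rho$, and let $(x_n)$ be given by (\ref{ppa}). Suppose that $1\le k\le n$ and $\delta,s\ge0$ satisfy
\[
\|x_{n-i}-x_{n-j}\|\le2\delta+is\quad(0\le j<i<k),\qquad2\,\dist(x_{n-k},\Sol)\le2\delta+ks .
\]
Then $\dist(x_n,\Sol)\le\delta+\rho(s/\gamma)$.
\end{proposition}
\begin{proof}
After an arbitrarily small increase of $\delta$, there is $p\in\Sol$ with $\Delta:=\|x_{n-k}-p\|\le\delta+ks/2$. Consider the balls
\[
\ball(x_{n-i},\delta+is)\quad(0\le i<k)\qquad\text{and}\qquad\ball(p,\delta+ks-\Delta).
\]
They satisfy the hypothesis of Lemma \ref{balls}, by assumption and because $\|x_{n-i}-p\|\le\Delta\le2\delta+ks-\Delta$. Let $Q$ and $\Pi$ be given by that lemma.

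Let $t>0$, $w\in Q$ and $v=\J_{t\A}(w)$. Put $e_i=\|v-x_{n-i}\|-\delta-is$ for $0\le i\le k$. Since $\|v-p\|\le\|w-p\|$, the point $v$ lies in the ball centered at $p$. In particular $e_k\le0$. For $0\le i<k$, Lemma \ref{kob} gives
\[
(\gamma+t)\|v-x_{n-i}\|\le t\|v-x_{n-i-1}\|+\gamma\|w-x_{n-i}\|,
\]
and therefore $(\gamma+t)e_i\le t(e_{i+1}+s)$. By downward induction, $e_i\le ts/\gamma$ for all $i$. Hence
\[
\|v-x_n\|\le\delta+ts/\gamma\qquad\text{and}\qquad\|v-\Pi v\|\le ts/\gamma .
\]

The map $\Pi\J_{t\A}$ is nonexpansive and sends the bounded closed convex set $Q$ into itself. So we can choose $w\in Q$ with $\|w-\Pi v\|\le t^2$: take the fixed point of the contraction $(1-\lambda)\Pi\J_{t\A}+\lambda w_0$, where $w_0\in Q$ and $\lambda>0$ is small. Then $(w-v)/t\in\A(v)$ has norm at most $s/\gamma+t$. By (\ref{rcont}),
\[
\dist(x_n,\Sol)\le\|x_n-v\|+\dist(v,\Sol)\le\delta+ts/\gamma+\rho(s/\gamma+t).
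\]
It remains to let $t\to0$.
\end{proof}

\begin{theorem}\label{upper}
Let $\A$ be m-accretive on $\ell^\infty(\Gamma)$, and let $\A^{-1}$ be R-continuous at zero with modulus $\rho$. If $\dist(x_0,\Sol)\le r_0$, then the sequence (\ref{ppa}) satisfies
\[
\dist(x_n,\Sol)\le r_n\qquad\text{and}\qquad\|x_m-x_n\|\le a_{m,n}\qquad(0\le m\le n).
\]
\end{theorem}
\begin{proof}
We use induction on $n$, the case $n=0$ being given. For $n\ge1$, the second bound follows from (\ref{basic}) and (\ref{reca}) for $m=0,1,\dots,n-1$ in turn.

Now let $(\delta,s)\in E_n$, with index $k$. For $0\le j<i<k$ we have
\[
\|x_{n-i}-x_{n-j}\|\le a_{n-i,n-j}\le a_{n-i,n}\le2\delta+is .
\]
Also $2\,\dist(x_{n-k},\Sol)\le2r_{n-k}\le2\delta+ks$. Proposition \ref{box} gives $\dist(x_n,\Sol)\le\delta+\rho(s/\gamma)$, and we take the infimum over $E_n$.
\end{proof}

We now build an operator that attains these bounds. Let $\Xi$ be the set of sequences $\xi=(\xi_j)_{j\ge0}$ such that
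\[
0\le\xi_j\le2r_j\qquad\text{and}\qquad\xi_j-\xi_l\le a_{j,l}\qquad\text{for all }j,l\ge0 .
\]
Its elements are nonincreasing, because $a_{j,l}=0$ for $j\ge l$. The set $\Xi$ is convex, and it is compact in the supremum metric because $r_j\to0$. By Proposition \ref{metric}, for any numbers $w_l\in[0,\infty]$ the sequence
\begin{equation}\label{env}
\xi_j=\min\Big\{2r_j,\ \inf_{l\ge0}(w_l+a_{j,l})\Big\}
\end{equation}
belongs to $\Xi$. In particular, $\Xi$ contains $0$, $(2r_j)_j$ and each sequence $(a_{j,n})_j$.

Choose a countably infinite dense subset $\Gamma$ of $\Xi$ and put $\X=\ell^\infty(\Gamma)$, which is a copy of $\ell^\infty$. We regard continuous functions on $\Xi$ as elements of $\X$ by restriction. This preserves their norms. Let $\Sol_0$ be the ray of nonnegative constant functions, and let $z_n(\xi)=\xi_n$. The range of $z_n$ is $[0,2r_n]$. For $m\le n$ we have $0\le z_m-z_n\le a_{m,n}$, with equality on the right at $(a_{j,n})_j$. Thus
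\begin{equation}\label{orbit}
\dist(z_n,\Sol_0)=r_n\qquad\text{and}\qquad\|z_m-z_n\|=a_{m,n}\qquad(0\le m\le n).
\end{equation}

For $\epsilon\in(0,1)$ and $j\ge1$, put $y_j=y_j^\epsilon=(1-\epsilon)z_j+\epsilon z_{j-1}$. For $x\in\X$ define
\begin{equation}\label{T}
h(x)=\inf_{j\ge1}\|x-y_j\|,\qquad T_\epsilon x=\max\Big\{h(x),\ \sup_{j\ge1}\big(z_j-\|x-y_j\|\big)\Big\},
\end{equation}
where the maximum and the supremum are pointwise on $\Xi$. This is McShane's extension formula \cite{McShane}, truncated from below by the constant $h(x)$. The map $T_\epsilon:\X\to\X$ is nonexpansive, and each $T_\epsilon x$ is a $1$-Lipschitz function on $\Xi$.

\begin{lemma}\label{values}
We have $\|y_m-y_n\|\ge a_{m,n}$ and $T_\epsilon y_n=z_n$ for all $m,n\ge1$. Moreover, $T_\epsilon p=p$ for all $p\in\Sol_0$.
\end{lemma}
\begin{proof}
For the first claim we may assume that $m<n$. Put $\tau=a_{m,n}-a_{m,n-1}\ge0$. By (\ref{env}), the sequence $\xi_j=\min\{a_{j,n},\,\tau+a_{j,n-1}\}$ belongs to $\Xi$. It satisfies $\xi_m=a_{m,n}$, $\xi_n=0$ and $\xi_{n-1}\le\tau$. By (\ref{reca}) and (\ref{shift}) it also satisfies $\xi_{m-1}\ge a_{m,n}+\tau$. Hence
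\[
(y_m-y_n)(\xi)=(1-\epsilon)(\xi_m-\xi_n)+\epsilon(\xi_{m-1}-\xi_{n-1})\ge a_{m,n}.
\]

It follows that $z_j-\|y_n-y_j\|\le z_j-a_{j,n}\le z_n$ for all $j\ge1$, with equality for $j=n$. Since $h(y_n)=0\le z_n$, we get $T_\epsilon y_n=z_n$.

Finally, let $p\ge0$ be a constant. As $y_j(0)=0$ and $\|y_j\|\to0$, we have $h(p)=p$. Also $z_j-\|p-y_j\|\le y_j-\|p-y_j\|\le p$. Therefore $T_\epsilon p=p$.
\end{proof}

The next proposition is the converse of Proposition \ref{box}. Its proof extracts elements of the sets $E_n$ from an arbitrary point of the space.

\begin{proposition}\label{bound}
For every $x\in\X$ we have $\dist(T_\epsilon x,\Sol_0)\le\rho\big(\|x-T_\epsilon x\|/(\epsilon\gamma)\big)$.
\end{proposition}
\begin{proof}
Put $s=\|x-T_\epsilon x\|/\epsilon$, $h=h(x)$, and $w_l=\|x-y_l\|+h$ for $l\ge1$. By (\ref{T}),
\[
h\le T_\epsilon x\le h+\sup_{n\ge1}(2r_n-w_n)_+ .
\]
Comparing $T_\epsilon x$ with the midpoint of these two constants, we see that it suffices to prove
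\begin{equation}\label{goal}
2r_n-w_n\le2\rho(s/\gamma)\quad(n\ge1).
\end{equation}
Since $(r_n)$ is nonincreasing, we may assume that $w_n=\min_{1\le m\le n}w_m$. We may also assume that $w_n<2r_n$. Define $\xi\in\Xi$ by (\ref{env}), with $w_0=\infty$. Then $\xi_0=2r_0$, and $\xi_l\le w_l$ for all $l\ge1$.

\smallskip
\textit{Step 1: $\xi_j\ge a_{j,n}$ for all $j$.} By the choice of $n$ we have $h=\inf_{m\ge n}\|x-y_m\|$. Lemmas \ref{values} and \ref{mono} then give, for $l\ge1$,
\[
w_l\ge\inf_{m\ge n}\|y_l-y_m\|\ge a_{l,n}.
\]
So $w_l+a_{j,l}\ge a_{j,n}$ by Proposition \ref{metric}. Since also $2r_j\ge a_{j,n}$, the claim follows.

\smallskip
\textit{Step 2: if $j\ge1$ and $\xi_j<2r_j$, then $\xi_{j-1}\le\xi_j+s$.} For $l\ge1$ we have $y_l-\|x-y_l\|\le x\le T_\epsilon x+\epsilon s$ on $\Gamma$. The outer terms are continuous on $\Xi$, so the inequality between them holds at $\xi$. Moreover $(T_\epsilon x)(\xi)=h$, because $\xi_l\le w_l$ for all $l\ge1$. This yields
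\begin{equation}\label{slope}
\xi_{l-1}-\xi_l\le s+(w_l-\xi_l)/\epsilon\quad(l\ge1).
\end{equation}
Let $0<\eta<2r_j-\xi_j$, and choose $l\ge1$ with $w_l+a_{j,l}\le\xi_j+\eta$. Then $\xi_l\ge\xi_j-a_{j,l}\ge w_l-\eta$. So (\ref{slope}) gives $\xi_{l-1}\le\xi_l+s+\eta/\epsilon$. There are three cases.

If $l<j$, then $\xi_{j-1}\le\xi_l\le w_l\le\xi_j+\eta$. If $l=j$, then $\xi_{j-1}\le\xi_j+s+\eta/\epsilon$. If $l>j$, then $(j,l)$ is free, since $a_{j,l}\le\xi_j+\eta<2r_j$. In this case $a_{j-1,l}=2a_{j,l}-a_{j,l-1}$, and
\[
a_{j,l-1}\ge\xi_j-\xi_{l-1}\ge\xi_j-w_l-s-\eta/\epsilon .
\]
Consequently
\[
\xi_{j-1}\le w_l+a_{j-1,l}\le2(w_l+a_{j,l})-\xi_j+s+\eta/\epsilon\le\xi_j+s+2\eta+\eta/\epsilon .
\]
The last bound on $\xi_{j-1}$ thus holds in all three cases, and we let $\eta\to0$.

\smallskip
\textit{Step 3: conclusion.} We have $\xi_n\le w_n<2r_n$ and $\xi_0=2r_0$. So there is a least $k\in\{1,\dots,n\}$ with $\xi_{n-k}=2r_{n-k}$. By Steps 1 and 2,
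\[
a_{n-i,n}\le\xi_{n-i}\le w_n+is\quad(0\le i\le k).
\]
Hence $(w_n/2,s)\in E_n$, and (\ref{goal}) follows from (\ref{recr}).
\end{proof}

\begin{theorem}\label{lower}
For every modulus $\rho$ and all $\gamma,r_0>0$, there are an m-accretive operator $\A$ on $\ell^\infty$ and a point $x_0$ such that $\A^{-1}$ is R-continuous at zero with modulus $\rho$ and the sequence (\ref{ppa}) satisfies
\[
\dist(x_n,\Sol)=r_n\qquad\text{and}\qquad\|x_m-x_n\|=a_{m,n}\qquad(0\le m\le n).
\]
\end{theorem}
\begin{proof}
The operators $\A_\epsilon=(\Id-T_\epsilon)/(\epsilon\gamma)$ are accretive. Fix an ultrafilter $\mathcal U$ on $(0,1)$ that converges to $0$. Define $\A$ by declaring that $u\in\A(x)$ if there are points $x^\epsilon\in\X$ with
\[
x^\epsilon\to x\qquad\text{and}\qquad\A_\epsilon x^\epsilon\to u\qquad\text{in norm along }\mathcal U .
\]
The accretivity inequality passes to these limits, so $\A$ is accretive.

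To show that $\A$ is m-accretive, let $v\in\X$ and $t>0$, and put $\lambda_\epsilon=\epsilon\gamma/(\epsilon\gamma+t)$. The contraction principle gives a point $x^\epsilon$ with
\[
x^\epsilon=(1-\lambda_\epsilon)T_\epsilon x^\epsilon+\lambda_\epsilon v,\qquad\text{that is,}\qquad x^\epsilon+t\A_\epsilon x^\epsilon=v .
\]
Since $T_\epsilon0=0$, we have $\|T_\epsilon x^\epsilon\|\le\|x^\epsilon\|\le\|v\|$. The functions $T_\epsilon x^\epsilon$ are also $1$-Lipschitz on the compact set $\Xi$. By the Arzel\`a--Ascoli theorem, they converge in norm along $\mathcal U$ to some $x$. As $\lambda_\epsilon\to0$, we get $x^\epsilon\to x$ and $\A_\epsilon x^\epsilon\to(v-x)/t$. Thus $v\in x+t\A(x)$.

Next, let $u\in\A(x)$, with points $x^\epsilon$ as in the definition of $\A$. Then $T_\epsilon x^\epsilon=x^\epsilon-\epsilon\gamma\A_\epsilon x^\epsilon\to x$. Proposition \ref{bound} gives $\dist(x,\Sol_0)\le\rho(\|u\|+\eta)$ for every $\eta>0$. By right-continuity,
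\[
\dist(x,\Sol_0)\le\rho(\|u\|).
\]
Taking $u=0$ shows that $\Sol\subset\Sol_0$, and Lemma \ref{values} gives the reverse inclusion. Distances to the closed ray $\Sol_0$ are attained, so (\ref{rcont}) holds.

Finally, $y_n^\epsilon\to z_n$, and $\A_\epsilon y_n^\epsilon=(z_{n-1}-z_n)/\gamma$ by Lemma \ref{values}. Hence $z_n=\J_{\gamma\A}(z_{n-1})$ for all $n\ge1$. We take $x_0=z_0$ and apply (\ref{orbit}).
\end{proof}

When the step is large compared with the modulus, the recursion reduces to the estimate of Le and Th\'era.

\begin{corollary}\label{equal}
If $\rho$ is finite and $(\gamma/4)$-Lipschitz, then $a_{m,n}=2r_m$ for $m<n$, and $r_n=\rho(2r_{n-1}/\gamma)$ for $n\ge1$. Thus the sequence of Theorem \ref{lower} satisfies both inequalities in (\ref{lt}) with equality, for every $n\ge1$.
\end{corollary}
\begin{proof}
We have $(0,2r_{n-1})\in E_n$ with $k=1$. So $r_n\le\rho(2r_{n-1}/\gamma)\le r_{n-1}/2$. Induction on $m$ in (\ref{reca}) now gives $a_{m,n}=2r_m$ for $m<n$. Hence every $(\delta,s)\in E_n$ satisfies $2r_{n-1}\le2\delta+s$, and therefore $\rho(2r_{n-1}/\gamma)\le\rho(s/\gamma)+\delta/2$. Taking the infimum gives $\rho(2r_{n-1}/\gamma)\le r_n$.
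\end{proof}

\section{Exact Linear Rate under R-Lipschitz Continuity}\label{s5}

We now take $\rho(t)=Lt$ and $\kappa=2L/\gamma$. The quantity minimized in (\ref{recr}) is then $\frac12(2\delta+\kappa s)$. We compare the recursion with arrays of the form $q^mb_{n-m}$.

For $q\in(0,1)$, write $q=\cos^2\omega$ with $\omega\in(0,\pi/2)$, and put
\[
K=\Big\lfloor\frac{\pi}{2\omega}\Big\rfloor,\qquad P_k=q^{(k-1)/2}\,\frac{\sin k\omega}{\sin\omega},\qquad b_k=\frac{P_{\min\{k,K\}}}{P_K}\quad(k\ge0).
\]
Let $c_q$ be the function on $[0,\infty)$ that is affine between consecutive integers and satisfies $c_q(k)=q^{-k}b_k$.

\begin{lemma}\label{cheb}
a) We have $0=b_0<b_1\le b_2\le\dots\le1$. Moreover $2b_k\le b_{k-1}+b_{k+1}/q$ for $k\ge1$, with equality if $k<K$.

b) The function $c_q$ is increasing, concave on $[0,K]$ and linear on $[0,\min\{2,K\}]$. It satisfies $c_q(K)>1$.

c) For each $\kappa>0$, the equation
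\begin{equation}\label{root}
c_q(\kappa)=1
\end{equation}
has a unique solution $q=q(\kappa)\in(0,1)$, and for this solution $\kappa<K$. We have $q(\kappa)=\kappa$ for $\kappa\le\frac12$, and $q(\kappa)=\sqrt{\kappa/2}$ for $\frac12\le\kappa\le\frac98$. As $\kappa\to\infty$, we have $1-q(\kappa)\sim\pi^2/(4\kappa^2)$.
\end{lemma}
\begin{proof}
a) The addition formulas give
\[
P_{k+1}=q(2P_k-P_{k-1})\qquad\text{and}\qquad P_k-P_{k-1}=q^{k/2-1}\cos k\omega .
\]
Hence $0=P_0<P_1\le\dots\le P_K$ and $P_{K+1}\le P_K$. This proves the claims for $k\le K$. For $k>K$ the inequality reads $2\le1+1/q$.

b) Monotonicity follows from a), and $c_q(K)=q^{-K}>1$. For $1\le k<K$,
\[
c_q(k+1)-2c_q(k)+c_q(k-1)=-(1-q)q^{-k}b_{k-1}\le0,
\]
with equality for $k=1$.

c) The ratios $\theta_j=b_{j+1}/b_j$ satisfy
\[
\theta_1=\max\{1,2q\},\qquad\theta_j=\max\{1,\,q(2-1/\theta_{j-1})\}\quad(j\ge2).
\]
So each $\theta_j$ is a continuous nondecreasing function of $q$. The same is true of $1/b_k=\prod_{j\ge k}\theta_j$ for $k\ge1$, because $\theta_j=1$ for $j\ge K$ and $K$ is locally bounded. Hence $q\mapsto c_q(\kappa)$ is continuous and strictly decreasing.

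For $q\le\frac12$ we have $c_q(t)=t/q$ on $[0,1]$. Thus $c_q(\kappa)\to\infty$ as $q\to0$. As $q\to1$, we have $\omega\to0$, $K\omega\to\pi/2$ and $q^K\to1$. Since $c_q(k)=q^{-(k+K)/2}\sin k\omega/\sin K\omega$ for $k\le K$, it follows that
\begin{equation}\label{sine}
c_q(t)=\sin t\omega+o(1)\quad\text{uniformly for }t\in[0,K].
\end{equation}
In particular $c_q(\kappa)\to0$ for fixed $\kappa$. So (\ref{root}) has a unique solution, and b) gives $\kappa<K$.

The formula $c_q(t)=t/q$ gives $q(\kappa)=\kappa$ for $\kappa\le\frac12$. For $\frac12\le q\le\frac34$ we have $b_1=1/(2q)$ and $b_2=1$. Then $c_q(t)=t/(2q^2)$ on $[0,2]$, which gives the second formula. Finally, let $\kappa\to\infty$. Since $\kappa<K$, we have $\omega\to0$ and $\kappa\omega\le\pi/2$. Now (\ref{root}) and (\ref{sine}) force $\kappa\omega\to\pi/2$, and we recall that $1-q=\sin^2\omega$.
\end{proof}

\begin{theorem}\label{linear}
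Let $L,\gamma>0$, $q=q(2L/\gamma)$ and $C=\max\{1/b_1,\,q^{1-K}\}$. Consider the sequence (\ref{ppa}) for m-accretive operators $\A$ on $\X$ such that $\A^{-1}$ is globally R-Lipschitz continuous at zero with constant $L$.

a) If $\X=\ell^\infty(\Gamma)$, then $\dist(x_n,\Sol)\le Cq^n\,\dist(x_0,\Sol)$ for all $n$.

b) If $\gamma\ge L$, the same bound holds in every Banach space $\X$.

c) On $\X=\ell^\infty$ there are such an operator and a point $x_0$ with $\dist(x_n,\Sol)\ge q^n\,\dist(x_0,\Sol)>0$ for all $n$.
\end{theorem}
\begin{proof}
In a) and b) we may assume that $r_0:=\dist(x_0,\Sol)>0$. Put $M=Cr_0$.

a) By Theorem \ref{upper}, it suffices to prove by induction on $n$ that
\begin{equation}\label{ind}
a_{m,n}\le2Mq^mb_{n-m}\quad(0\le m\le n)\qquad\text{and}\qquad r_n\le Mq^n .
\end{equation}
This is clear for $n=0$. For $n\ge1$, we prove the first bound for $m=0,\dots,n-1$ in turn. For $m=0$ we have $a_{0,n}\le2r_0\le2Mb_1\le2Mb_n$. Let $m\ge1$ and $k=n-m$. If $k\ge K$, then $a_{m,n}\le2r_m\le2Mq^m=2Mq^mb_k$. If $k<K$, Lemma \ref{cheb} a) gives
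\[
a_{m,n}\le\tfrac12(a_{m-1,n}+a_{m,n-1})\le Mq^m(b_{k+1}/q+b_{k-1})=2Mq^mb_k .
\]

We turn to the second bound. If $n<K$, then $r_n\le r_0\le Mq^n$. Let $n\ge K$. By concavity there is an affine function $\varphi$ with $\varphi\ge c_q$ on $[0,K]$ and $\varphi(\kappa)=1$. It satisfies $\varphi(0)\ge0$ and $\varphi(K)>\varphi(\kappa)$. So we can write $2Mq^n\varphi(t)=2\delta+ts$ with $\delta,s\ge0$. Since
\[
a_{n-i,n}\le2Mq^nc_q(i)\quad(0\le i<K)\qquad\text{and}\qquad2r_{n-K}\le2Mq^nc_q(K),
\]
the pair $(\delta,s)$ belongs to $E_n$ with index $K$. Hence $r_n\le\frac12(2\delta+\kappa s)=Mq^n$.

b) We repeat the induction (\ref{ind}) with $\|x_m-x_n\|$ and $\dist(x_n,\Sol)$ in place of $a_{m,n}$ and $r_n$. The proof of the first bound used only the inequalities (\ref{basic}), which hold in every Banach space. For the second, note that $\kappa\le\min\{2,K\}$. Lemma \ref{cheb} b) then gives $1=c_q(\kappa)=\kappa b_1/q$. Therefore, by (\ref{lt}),
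\[
\dist(x_n,\Sol)\le\frac\kappa2\|x_{n-1}-x_n\|\le\kappa Mq^{n-1}b_1=Mq^n .
\]

c) Take $r_0=1$. By Theorem \ref{lower}, it suffices to prove by induction on $n$ that $a_{m,n}\ge2q^mb_{n-m}$ for $m\le n$, and that $r_n\ge q^n$. The first bound is clear for $m=0$ and $m=n$. For $m=1,\dots,n-1$ in turn, with $k=n-m$, Lemma \ref{cheb} a) gives
\[
a_{m,n}\ge q^m\min\{2,\ b_{k+1}/q+b_{k-1}\}\ge2q^mb_k .
\]
Now let $(\delta,s)\in E_n$, with index $k$. If $k<\kappa$, then $2\delta+\kappa s\ge2r_{n-k}\ge2q^n$. Suppose that $k\ge\kappa$. By (\ref{adm}), the inequality $2\delta+ts\ge2q^nc_q(t)$ holds at $t=0,1,\dots,k$, and hence on all of $[0,k]$. At $t=\kappa$ it reads $2\delta+\kappa s\ge2q^n$. Taking the infimum over $E_n$ gives $r_n\ge q^n$.
\end{proof}

\begin{remark}
The worst rate in Hilbert spaces is $q_H=(1+\gamma^2/L^2)^{-1/2}$, so $1-q_H\sim\gamma^2/(2L^2)$ as $\gamma/L\to0$. Since $\pi^2/16>1/2$, we have $q<q_H$ for all sufficiently small $\gamma/L$. For such steps, a rotation of the Euclidean plane converges at a slower rate than every operator covered by Theorem \ref{linear} a). In particular, some lower bound on $\gamma/L$ is necessary in part b).
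\end{remark}

\begin{remark}
One motivation for R-continuity in \cite{LT} is that, unlike Rockafellar's condition \cite{Rockafellar}, it allows several solutions. In Hilbert spaces this costs nothing, because the extremal rotation has a unique zero. In Banach spaces it does change the rate. If $\Sol$ is a singleton, then $\|x_{n-1}-x_n\|\le\dist(x_{n-1},\Sol)+\dist(x_n,\Sol)$. For $\gamma\ge4L$, the first inequality in (\ref{lt}) then gives the factor $L/(\gamma-L)$, which is strictly smaller than the exact rate $2L/\gamma$.
\end{remark}

\section{Conclusions}\label{s6}

For m-accretive operators on $\ell^\infty$, we determined the worst case of constant-step \PPA{} under R-continuity, for every right-continuous modulus and at every iteration. The estimate (\ref{lt}), which is not sharp in Hilbert spaces, is attained at every step when the modulus is $(\gamma/4)$-Lipschitz. For global linear moduli, equation (\ref{root}) gives the optimal rate on $\ell^\infty$ for all steps, and over all Banach spaces for $\gamma\ge L$.

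Two questions remain open. The first is the worst linear rate over all Banach spaces when $\gamma<L$. The second is the worst case in $\R^d$ with the maximum norm and $d$ fixed. Our upper bounds apply there, but our extremal operator is infinite-dimensional.

\end{document}
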